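# Sequential Shortest Path Interdiction with an Augmented Budget

Claude

*Autonomous unpublished manuscript*

An interdictor repeatedly blocks arcs of a partly known directed network with $n$ nodes and arc set $A$. In each period it observes the evader's shortest path and the costs of its arcs. Borrero, Prokopyev and Sauré showed that a greedy policy matches a fully informed oracle within $|A|$ periods when both block $k$ arcs. We ask how far this bound can be lowered when the interdictor may block $b\ge k$ arcs and the oracle still blocks $k$. Both budgets are fixed as $n$ grows.

For $b=k\ge2$, every deterministic policy needs $(1-o(1))|A|$ periods on some networks with $\Theta(n^2)$ arcs. For $k\le b\le 2k-2\sqrt k$, every randomized policy needs $\Omega(n^2)$ expected periods in the worst case, even on acyclic networks whose costs are known to within one unit. In contrast, if costs are integers bounded by a known polynomial in $n$, a randomized policy with $b=2k$ needs only $n^{3/2+o(1)}$ expected periods. With $b=rk$ for an integer $r\ge2$, the exponent is $1+1/(2r-2)$. For such costs, the least budget factor that permits subquadratic learning therefore tends to 2 as $k$ grows. No fixed budget guarantees $o(n)$ periods.

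*Key words:* network interdiction, $k$-most vital arcs, time-stability, resource augmentation, lower bounds

## 1. Introduction

In shortest path interdiction, an *interdictor* removes a limited number of arcs so as to lengthen the route of an *evader*. When the network is known and the budget is $k$ arcs, this is the $k$-most vital arcs problem; see Ball et al. (1989) and Israeli and Wood (2002).

Borrero et al. (2016) introduced a repeated version in which the interdictor learns the network from the evader's paths. The *time-stability* of a policy is the number of periods until it permanently matches an oracle that knows the network. Their greedy policies have time-stability at most $|A|$. Their matching example concerns those policies only, and it has fewer than $2n$ arcs. It thus leaves open whether a dense network requires on the order of $n$ or of $n^2$ periods.

Later work broadened the model. Borrero et al. (2019) prove that greedy and robust policies are weakly optimal for general interdiction problems, which is a worst-case statement over a much larger class of followers. Ketkov and Prokopyev (2020) study strategic evaders, and Yang et al. (2021) study limited feedback. For $k\ge2$, we know of no published worst-case bound of $o(n^2)$ periods in the original model, even with extra budget, and of no lower bound superlinear in $n$.

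We ask how much extra blocking capacity is needed to make up for missing information. The interdictor may block $b\ge k$ arcs, and it must force the cost that the oracle forces with $k$. This is resource augmentation in the sense of Sleator and Tarjan (1985).

Our contribution has two parts. First, the bound $|A|$ is asymptotically exact for deterministic policies on some dense networks when $b=k\ge 2$, and its quadratic order survives an almost doubled budget. Second, when costs are polynomially bounded integers, doubling the budget lowers the exponent to at most $3/2$ for every fixed $k$. Table 1 collects the bounds.

**Table 1.** Worst-case expected time-stability for fixed $k$ and $b$, with integer costs in $[0,n]$.

| Budget | Bound | Result |
|---|---|---|
| $b=k\ge2$ | $\Theta(n^2)$ | Proposition 1 |
| $k\le b\le2k-2\sqrt k$ | $\Theta(n^2)$ | Theorem 2 |
| $b=rk$, integer $r\ge2$ | at most $n^{1+1/(2r-2)+o(1)}$ | Theorem 1 |
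| any $b\ge k\ge1$ | $\Omega(n)$ | Proposition 2 |

The closest techniques come from fault-tolerant network design. Bodwin et al. (2017) show that preserving a single distance under all pairs of arc failures can require $\Omega(n^2)$ arcs. We borrow their idea of giving each pair of failures its own arc. Their bound does not imply ours, because the interdictor needs only the largest of these distances. Encoding a number by the position of a cut along a path is familiar from hardness proofs for length-bounded cuts; see Bentert et al. (2022).

Our exchange lemma is in the spirit of the in-degree bound for fault-tolerant reachability of Baswana et al. (2016), but it must also control costs. Our sampling arguments follow Clarkson (1995) and Gärtner and Welzl (2001). Finally, Bodwin et al. (2025) find a threshold at twice the number of faults in a different problem, the weight of undirected fault-tolerant spanners, where it arises from tree packing.

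Section 2 states the model. Section 3 gives the policy, Section 4 gives the lower bounds, and Section 5 concludes. The exchange lemma is proved in Appendix A.

**Notation.** A network $G=(N,A,C)$ is a simple directed graph with nonnegative arc costs, source $1$ and destination $n=|N|$. For $A'\subseteq A$, the subnetwork with arc set $A'$ is $G[A']$. The cost of a shortest $1$–$n$ path is $z(G)$, which is $+\infty$ if there is none. Paths are simple and are identified with their arc sets. A path $P$ has cost $\ell(P)$, and $P[w,v]$ is its subpath from $w$ to $v$.

## 2. Problem Formulation

The interdictor knows $N$, the source and the destination. It also knows a possibly empty set of arcs $A_0$, with valid bounds on their costs. In each period $t=0,1,2,\dots$ two events occur:

1. The interdictor blocks, for that period, a set $I_t\subseteq A_t$ with $|I_t|\le b$, where $I_0=\emptyset$.
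2. The evader takes a $1$–$n$ path $P_t$ in $G[A\setminus I_t]$, and $A_{t+1}:=A_t\cup P_t$. If no path exists, the cost is $+\infty$ and the interdictor observes this.

We keep the following assumptions of Borrero et al. (2016).

**A1.** The interdictor observes $P_t$ and the cost of each of its arcs.

**A2.** The evader sees $I_t$ and takes a shortest available path.

**A3.** Ties are broken by a fixed deterministic rule. A path chosen from a collection is also chosen from every subcollection that contains it.

We allow policies to randomize and to block the empty set. The oracle's value is
$$z_k^*(G):=\max\{z(G[A\setminus I]): I\subseteq A,\ |I|\le k\},$$
and the time-stability of a policy $\pi$ is
$$\tau^\pi(G):=\min\{t: z(G[A\setminus I_{t'}])\ge z^*_k(G)\text{ for all }t'\ge t\},$$
where $\min\emptyset=\infty$. For $b=k$ this is the original definition with an infinite horizon. Section 3 uses one further assumption.

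**A4.** All costs are integers in $[0,W]$, where $W\ge1$ is known.

All networks in Section 4 satisfy A4 with $W=n$.

## 3. Interdiction Policies with an Augmented Budget

Throughout this section, $k\ge1$ and $r\ge2$ are fixed integers, $b=rk$, and A1–A4 hold. Implied constants may depend on $k$ and $r$. The policy needs no initial arcs.

### 3.1. Candidates and Probes

Let $H$ be the set of arcs traversed so far, and let $D$ be the largest cost the evader has incurred in any period so far. A *candidate* is a set $F$ of at most $k$ ordered pairs of distinct nodes such that
$$z(G[H\setminus F])>D.$$
There are at most $n^{2k}$ candidates, and their family only shrinks over time. If none remains, then a set $F$ of $k$-most vital arcs satisfies
$$z_k^*(G)=z(G[A\setminus F])\le z(G[H\setminus F])\le D. \tag{1}$$
The interdictor can then repeat forever the action that produced $D$.

For a set $S$ of at most $rk$ pairs, let $P(S)$ be the evader's path in $G[A\setminus S]$. To *probe* $S$, block $S\cap A_t$ in successive periods until the evader avoids $S$ or has no path. Every other outcome reveals a new arc of $S$, so a probe takes at most $rk+1$ periods. By A3, it ends with $P(S)$ or shows that this path does not exist.

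For a tuple $X=(F_1,\dots,F_r)$ of candidates, write $P_X:=P(F_1\cup\dots\cup F_r)$, with $\ell(P_X)=\infty$ if there is no path. Probing $X$ means probing this union. We say that $X$ *visits* $v$ if $P_X$ exists and contains $v$.

The aim is to eliminate candidates without probing them. For a typical unprobed tuple $X$, we will rebuild $P_X$ from observed pieces once for each $F_a$, avoiding that set. The $r$ resulting walks will have *average* cost at most $\ell(P_X)$. If $\ell(P_X)\le D$, one of the sets $F_a$ is then no longer a candidate. This averaging is what the extra budget buys.

### 3.2. Exchanging Subpaths

Put $L:=2+\lceil r\ln(nW)\rceil$, $\Delta_0:=2L$, and $\Delta_h:=33h^3L\Delta_{h-1}$ for $h\ge1$. Write $\Delta:=\Delta_{rk}$, so that $\Delta=O(\log^{rk+1}(nW))$.

**LEMMA 1.** *Let $R_1,\dots,R_m$ be $w$–$v$ paths, where $w\ne v$. Let $E_1,\dots,E_m$ be sets of at most $h$ pairs with $E_i\cap R_i=\emptyset$. If $m>\Delta_h$, there are indices $i,j,j'$ with $i\notin\{j,j'\}$, and a node $y\neq v$ on $R_i$, $R_j$ and $R_{j'}$, such that $E_i\cap R_j[y,v]=\emptyset$ and*
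$$(r-1)\,\ell(R_j[y,v])+\ell(R_{j'}[y,v])\le r\,\ell(R_i[y,v]). \tag{2}$$

*Proof.* See Appendix A. ∎

Let $\mathcal F$ be a nonempty family of candidates, and let $\mu$ be the uniform distribution on it. Define
$$\theta_0:=1,\qquad \theta_s:=2^{\,1-2^{s-1}}\,n^{-1/(2r-2)}\quad(s\ge1).$$
This sequence decreases, and
$$\theta_1^{2r-2}=1/n,\qquad \theta_s^2/\theta_{s+1}=2\theta_1\quad(s\ge1). \tag{3}$$

A *cell of level $s$* is a pair $(v,\mathcal U)$, where $v\ne1$ is a node, $\emptyset\ne\mathcal U\subseteq\mathcal F$, and $\mu(\mathcal U)\le\theta_s$. Fix such a cell. For a path $T$, let
$$\mathcal U[T]:=\{F\in\mathcal U:F\cap T\neq\emptyset\}.$$
If $X\in\mathcal U^r$ visits $v$, its *tail* $T_X$ is the longest final subpath of $P_X[1,v]$ with $\mu(\mathcal U[T_X])\le\theta_{s+1}$. It may consist of $v$ alone.

**DEFINITION 1.** Let $X=(F_1,\dots,F_r)\in\mathcal U^r$ visit $v$, and let $\mathcal Y$ be a family of tuples in $\mathcal U^r$ that visit $v$.

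- $\mathcal Y$ *balances* $X$ if there are a node $w\ne v$ on $P_X[1,v]$ and $w$–$v$ paths $R_1,\dots,R_r$, each a subpath of some $P_Y$ with $Y\in\mathcal Y$, such that $R_a\cap F_a=\emptyset$ for all $a$ and $\sum_a\ell(R_a)\le r\,\ell(P_X[w,v])$.
- $\mathcal Y$ *captures* $X$ if $X\in\mathcal U[T_Y]^r$ for some $Y\in\mathcal Y$.
- $\mathcal Y$ *settles* $X$ if it balances or captures $X$.

Enlarging $\mathcal Y$ preserves each of these properties. Set $m_s:=\lceil (k+1)\Delta\,\theta_s/\theta_{s+1}\rceil$.

**LEMMA 2.** *Let $(v,\mathcal U)$ be a cell of level $s$. In any finite list of tuples from $\mathcal U^r$ that visit $v$, at most $m_s$ entries are not settled by the other entries.*

*Proof.* By passing to the sublist of unsettled entries, we may assume that no entry is settled by the others. The paths of the entries then enter $v$ by distinct arcs, since two entries sharing that arc would balance each other.

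Each node $w\ne v$ lies on at most $\Delta$ tails. Otherwise, apply Lemma 1 to the $w$–$v$ parts of these tails, with $E_i$ the union of the sets in the $i$th tuple. If one of the sets in tuple $i$ avoids $R_{j'}[y,v]$, assign that path to it and assign $R_j[y,v]$ to the other $r-1$ sets. By (2), tuple $i$ is balanced. If all its sets meet $R_{j'}[y,v]$, then tuple $j'$ captures it. Both cases contradict our assumption.

In particular, at most $\Delta$ tails start at node 1. Extend each other tail $T$ backwards by one arc to a path $T^+$. By maximality, $\mu(\mathcal U[T^+])>\theta_{s+1}$. The head of each arc of $T^+$ lies on $T$, and the arcs entering $v$ are distinct. Hence every arc lies on at most $\Delta$ extended tails, and every $F\in\mathcal U$ meets at most $k\Delta$ of them. It follows that
$$\sum_T\mu(\mathcal U[T^+])\le k\Delta\,\mu(\mathcal U)\le k\Delta\theta_s.$$
The list therefore has at most $\Delta+k\Delta\theta_s/\theta_{s+1}\le m_s$ entries. ∎

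### 3.3. The Policy

Let $J$ be the least $s$ with $\theta_s<n^{-2k}$. Then $J=O(\log\log n)$. Since $|\mathcal F|\le n^{2k}$, there are no cells of level $J$. Define
$$\beta:=\lceil\log_2(nW)\rceil^2,\qquad \kappa:=4(k+1)\beta\Delta,\qquad K:=16rJ\kappa^J,\qquad Q_s:=\lceil Kn\,m_s\theta_s^{r-1}\rceil.$$
We have $K=(\log nW)^{O(\log\log n)}$. Thus $2^\beta\ge Kn$ whenever $n$ exceeds a constant depending only on $k$ and $r$, which we assume.

To *process* a cell $(v,\mathcal U)$ of level $s$, start with $\mathcal Y=\emptyset$ and run $\beta$ batches. Call a tuple of $\mathcal U^r$ *open* if it visits $v$ and the current $\mathcal Y$ does not settle it. In each batch, draw and probe $Q_s$ independent uniform tuples from $\mathcal U^r$. Among the draws that were open at the start of the batch, add the first $2m_s$ to $\mathcal Y$, or all of them if there are fewer.

The final $\mathcal Y$ is the cell's *stored family*. The cell's *children* are the pairs $(v,\mathcal U[T_Y])$ with $Y\in\mathcal Y$ and $\mathcal U[T_Y]\ne\emptyset$. They are cells of level $s+1$.

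**Algorithm 1** (policy $\pi_r$). After period 0, repeat the following *phase* while candidates remain.

1. Let $\mathcal F$ be the current family of candidates. Keep $\mathcal F$ and $\mu$ fixed during the phase.
2. Process the *roots* $(v,\mathcal F)$, $v\ne1$, as cells of level 0. Use the same $\beta Q_0$ draws and probes for all roots.
3. Draw independent *anchors* $F_2,\dots,F_r$ from $\mu$.
4. Recursively process, with fresh draws, every child $(v,\mathcal U)$ for which $\mathcal U$ contains all the anchors.

When no candidate remains, repeat forever an action that produced cost $D$.

For the analysis, imagine that all children are processed, whether or not they contain the anchors. This defines a random *full forest* that is independent of the anchors. The outcome of a probe does not depend on the history, and a child's set is contained in its parent's set. Hence a phase processes exactly those cells of the full forest that contain all the anchors.

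A cell of level $s$ has at most $2\beta m_s\le\kappa\theta_s/\theta_{s+1}$ children. Therefore, for $s<J$,
$$\text{the full forest has at most } n\kappa^J/\theta_s \text{ cells of level } s. \tag{4}$$

**LEMMA 3.** *After a cell $(v,\mathcal U)$ of level $s$ is processed, the expected fraction of $\mathcal U^r$ that is open is at most $2^{-\beta}+2m_s/Q_s$.*

*Proof.* Condition on the state before a batch, and let $p$ be the open fraction. We may assume $p>0$. The number $Z$ of open draws is binomial with parameters $Q_s$ and $p$.

Given $Z$, the $\min\{Z,2m_s\}$ newly stored tuples and one further uniform open tuple are independent and identically distributed. By Lemma 2 and symmetry, the further tuple stays open with probability at most
$$\frac{m_s}{\min\{Z,2m_s\}+1}\le\frac12+\frac{m_s}{Z+1}.$$
Since $\mathbb E[1/(Z+1)]\le1/(pQ_s)$, the expected open fraction after the batch is at most $p/2+m_s/Q_s$. Iterating over the $\beta$ batches gives the claim. ∎

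**LEMMA 4.** *In expectation, a phase eliminates at least a fraction $1/(2r)$ of the candidates.*

*Proof.* Draw $F_1$ from $\mu$ independently of everything else. It suffices to show that $F_1$ is eliminated with probability at least $1/(2r)$. Together with the anchors it forms a tuple $X=(F_1,\dots,F_r)$, which is uniform on $\mathcal F^r$ and independent of the full forest.

Call $X$ *good* if, for every $v\neq1$ that it visits, the full forest has a cell $(v,\mathcal U)$ with $X\in\mathcal U^r$ whose stored family balances $X$. Suppose this fails at $v$. Start at the root $(v,\mathcal F)$, and move to a child containing all entries of $X$ whenever $X$ is captured. The depth is finite, so we reach a cell in which $X$ remains open. By (4) and Lemma 3,
$$\Pr(X\text{ is not good})\le\sum_{s<J}\frac{n\kappa^J}{\theta_s}\,\theta_s^r\Big(2^{-\beta}+\frac{2m_s}{Q_s}\Big)\le\frac{3J\kappa^J}{K}=\frac3{16r}.$$

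Let $H_X$ be the union of the paths $P_Y$ over all $Y$ stored in cells $(v,\mathcal U)$ with $X\in\mathcal U^r$. For $1\le a\le r$, let $\mathcal E_a$ be the event
$$z(G[H_X\setminus F_a])\le\ell(P_X).$$

If $X$ is good, then some $\mathcal E_a$ occurs. This is trivial when $P_X$ does not exist. Otherwise, apply the definition of balance at $v=n$, then at the resulting node $w$, and continue until node 1 is reached. This cuts $P_X$ into consecutive pieces. For each $a$, the corresponding paths $R_a$ join into a $1$–$n$ walk in $H_X\setminus F_a$. The $r$ walks have total cost at most $r\ell(P_X)$, so one of them costs at most $\ell(P_X)$.

Neither $H_X$ nor $P_X$ changes when the entries of $X$ are permuted. The events $\mathcal E_a$ are therefore equally likely, and
$$\Pr(\mathcal E_1)\ge\frac1r\Big(1-\frac3{16r}\Big)\ge\frac{29}{32r}.$$

Every cell contributing to $H_X$ contains the anchors, so $H_X\subseteq H$ at the end of the phase. Also, $\ell(P_X)\le D$ at that time unless $\ell(P_X)$ strictly exceeds the costs of all $Q_0$ draws in the first root batch. By symmetry, this exception has probability at most $1/(Q_0+1)\le1/(16r)$. Thus $z(G[H\setminus F_1])\le D$ with probability at least $27/(32r)\geq 1/(2r)$. ∎

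We can now prove the main result of this section.

**THEOREM 1.** *Fix integers $k\ge1$ and $r\ge2$, and assume A1–A4. For all sufficiently large $n$, the policy $\pi_r$ blocks at most $rk$ arcs per period and satisfies*
$$\mathbb E\,\tau^{\pi_r}(G)\le n^{1+\frac1{2r-2}}\,(\log nW)^{O(\log\log n)}$$
*on every $n$-node network $G$. If $W=n^{O(1)}$, this is $n^{1+1/(2r-2)+o(1)}$. When its last phase ends, the policy has a certificate that its final action forces cost at least $z_k^*(G)$.*

*Proof.* The certificate is (1). By Lemma 4, a candidate remains after $j$ phases with probability at most $n^{2k}(1-1/(2r))^j$. The expected number of phases is therefore $O(\log n)$.

Consider one phase, conditional on the past. The roots use
$$\beta Q_0\le\beta+K\kappa n/\theta_1$$
probes. A cell of level $s\ge1$ contains all the anchors with probability at most $\theta_s^{r-1}$. By (4), the expected number of such cells processed is at most $n\kappa^J\theta_s^{r-2}$. Each uses $\beta Q_s\le\beta+K\kappa n\theta_s^r/\theta_{s+1}$ probes. By (3), the expected number of probes at level $s$ is at most
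$$\beta\kappa^Jn+K\kappa^{J+1}n^2\,\frac{\theta_s^{2r-2}}{\theta_{s+1}}\le\beta\kappa^Jn+2K\kappa^{J+1}n^2\theta_1^{2r-3}=\beta\kappa^Jn+2K\kappa^{J+1}\frac n{\theta_1}.$$
There are $J$ levels, each probe takes at most $rk+1$ periods, and $n/\theta_1=n^{1+1/(2r-2)}$. The bound follows. ∎

## 4. Lower Bounds for Time-Stability

In this section the evader ranks paths by cost and breaks ties by a fixed order, so A3 holds. Each construction hides a cost increase that the evader is unlikely to reveal.

**LEMMA 5.** *Let $G_0$ be a network in which every set of at most $b$ blocked arcs leaves a path of cost at most $D_0$. Obtain a random network $G$ by raising the costs on a random arc set $U$. Suppose that $G$ has finitely many realizations and that, for a positive integer $m$:*

1. *$z_k^*(G)>D_0$ for every realization;*
2. *every response of the evader in $G_0$ to at most $b$ blocked arcs meets $U$ with probability at most $1/m$.*

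*Fix any initial information consistent with $G_0$ and with all realizations. Then every policy has $\mathbb E\,\tau^\pi(G)\ge(m-1)/2$ for some realization. Every deterministic policy has $\tau^\pi(G)\ge m-1$ for some realization.*

*Proof.* Fix the policy's random choices and run it on $G_0$. With probability at least $1-j/m$, the paths $P_0,\dots,P_{j-1}$ all avoid $U$. In that case they keep their costs in $G$, and no other path becomes cheaper. By induction on the period, the run on $G$ is then identical through period $j-1$. The cost in that period is at most $D_0<z_k^*(G)$, so $\tau^\pi(G)\ge j$.

Taking $j=m-1$ proves the deterministic claim. Summing over $1\le j\le m$ and averaging over the policy's choices proves the other claim. ∎

We will need connections that cannot be cut. Give a node $u$ a set of $b+1$ new nodes, its *ports*, each entered only by a zero-cost arc from $u$. A *link* $u\Rightarrow v$ of cost $c$ consists of an arc of cost $c$ from each port of $u$ to $v$. All links out of $u$ use the same ports. A link has $b+1$ arc-disjoint routes, so it is always available. Raising a link's cost means raising the costs of its $b+1$ arcs into $v$.

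To bound path costs from below we use potentials. If $\varphi(v)-\varphi(u)$ is at most the cost of every available arc or link from $u$ to $v$, then every $1$–$n$ path costs at least $\varphi(n)-\varphi(1)$. Ports take the potential of their node.

### 4.1. Equal Budgets

**PROPOSITION 1.** *Fix $b=k\ge2$. For every $q\geq2$ there is a family of networks with $\Theta(q)$ nodes and $q^2+O(q)$ arcs on which every deterministic policy has worst-case time-stability at least $q^2-1$. Every randomized policy has worst-case expected time-stability at least $(q^2-1)/2$. This holds even if all arcs are known and each cost is known to within one unit.*

*Proof.* Take two zero-cost paths $u_0,\dots,u_q$ and $v_0,\dots,v_q$, with source $u_0$ and destination $v_q$. Write $e_i=(u_{i-1},u_i)$ and $f_j=(v_{j-1},v_j)$. For $1\le i,j\le q$, add:

- a link $u_{i-1}\Rightarrow v_0$ of cost $q+1-i$;
- a link $u_q\Rightarrow v_j$ of cost $j$;
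- a *cross arc* $g_{ij}=(v_{j-1},u_i)$ of cost $q+i-j\ge1$.

Also add $k-2$ zero-cost two-arc paths from source to destination, through distinct new nodes. This defines $G_0$. Let $D_0=2q+1$, and obtain $G$ by raising the cost of a uniformly chosen cross arc by 1.

Block $e_i$, $f_j$ and one arc of each added path. Define
$$\varphi=\begin{cases}0&\text{on }u_0,\dots,u_{i-1},\\ q+1-i&\text{on }v_0,\dots,v_{j-1},\\ 2q+2-j&\text{on }u_i,\dots,u_q,\\ 2q+2&\text{on }v_j,\dots,v_q.\end{cases}$$
These four values are strictly increasing. The link $u_{i'-1}\Rightarrow v_0$ increases $\varphi$ only if $i'\le i$, and the link $u_q\Rightarrow v_{j'}$ does so only if $j'\ge j$. In both cases the cost covers the increase.

A cross arc $g_{i'j'}$ increases $\varphi$ only if $i'\ge i$ and $j'\le j$. It then passes from the second value to the third, an increase of $q+1+i-j$. Its cost covers this increase, except that the cost of $g_{ij}$ falls short by 1. Raising $g_{ij}$ thus gives $z_k^*(G)\ge2q+2$.

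Now consider the response in $G_0$ to any $k$ or fewer blocked arcs. If an added path survives, the response has cost 0 and uses no cross arc. Otherwise at most two other arcs are blocked.

If no $e_i$ is blocked, or no $f_j$ is blocked, there is a path of cost at most $q$. A shortest path then uses no cross arc, since the intact zero-cost path would give a strictly cheaper prefix or suffix.

In the remaining case the two arcs are $e_i$ and $f_j$. The path through $u_{i-1}\Rightarrow v_0$, $g_{ij}$ and $u_q\Rightarrow v_j$ costs $2q+1$. By the potential above, every shortest path uses $g_{ij}$, and on each of its other arcs the increase of $\varphi$ equals the cost. Hence $\varphi$ never decreases along the path, and every cross arc on it passes from the second value to the third. So $g_{ij}$ is its only cross arc.

Every response therefore costs at most $D_0$ and uses at most one cross arc. Lemma 5 applies with $m=q^2$. ∎

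### 4.2. Budgets Below Twice the Oracle's

The next construction has $k$ zero-cost paths, all of which must be cut. In the unperturbed network, a short route survives unless almost all of them are cut twice.

**THEOREM 2.** *Let $k\le b\le2k-2\sqrt k$ and $n\ge12k^3$. For every randomized policy $\pi$ with budget $b$, there is an acyclic $n$-node network $G$ with integer costs in $[0,n]$ such that*
$$\mathbb E\,\tau^\pi(G)\ge\frac{n^2}{576\,k^5}.$$
*This holds even if all arcs are known and each cost is known to within one unit.*

*Proof.* The hypothesis implies $k\ge4$. Put $M=\lfloor n/(6k^2)\rfloor$, $Z=(k+2)M$ and $\sigma=\lceil2\sqrt k\rceil$, so that $b\le2k-\sigma$. Since $\lfloor\sigma/2\rfloor\lceil\sigma/2\rceil=\lfloor\sigma^2/4\rfloor\ge k$, we can split $\{1,\dots,k\}$ into at most $\lfloor\sigma/2\rfloor$ *groups* of consecutive indices, each of size at most $\lceil\sigma/2\rceil$.

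*The network $G_0$.* For $1\le i\le k$, *track* $i$ is a zero-cost path $[i,0],[i,1],\dots,[i,M]$. Its arc entering $[i,p]$ has *position* $p$. Add the source, the destination and the following links.

| Type | Link | Cost | Range |
|---|---|---|---|
| 1 | $1\Rightarrow[i,p]$ | $(i+1)M+p$ | $0\le p\le M$ |
| 2 | $[i,p]\Rightarrow n$ | $Z-iM-p-1$ | $0\le p\le M$ |
| 3 | $[i,M]\Rightarrow[j,0]$ | $(j-i-1)M$ | $i<j$ in one group |
| 4 | $[i,p]\Rightarrow[j,p]$ | $(j-i)M$ | $i<j$ in one group, $0\le p\le M$ |
| 5 | $[i,p-1]\Rightarrow[j,p']$ | $(j+1-i)M+p'-p-1$ | $i<j$ in different groups, $1\le p,p'\le M$ |

Including ports, there are at most $(2k+1)(k(M+1)+2)\le6k^2M\le n$ nodes. We add isolated nodes to reach $n$. The network is acyclic, because links between tracks increase the track index.

*The network $G$.* For each group, choose a position uniformly and independently from $\{1,\dots,M\}$. Let $x_i$ be the position chosen for the group of $i$. For all $i<j$ in different groups, raise by 1 the cost of the type 5 link with $(p,p')=(x_i,x_j)$. All costs lie in $[0,Z]\subseteq[0,n]$.

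*The oracle forces cost at least $Z$ in $G$.* Block position $x_i$ on each track $i$. Set $\varphi(1)=0$, $\varphi(n)=Z$ and
$$\varphi[i,p]=\begin{cases}iM+x_i,&p<x_i,\\ (i+1)M+x_i,&p\ge x_i.\end{cases}$$
The potential is constant along unblocked track arcs. Along links of types 3 and 4 its increase equals the cost, because $x_i=x_j$. Moreover,
$$iM+p+1\le\varphi[i,p]\le(i+1)M+p. \tag{5}$$
This covers types 1 and 2.

For $p<M$, the left inequality in (5) is tight only if $x_i=p+1$. For $p>0$, the right one is tight only if $x_i=p$. So a type 5 link increases $\varphi$ by at most $(j+1-i)M+p'-p$, with equality only if $(p,p')=(x_i,x_j)$. These are exactly the raised links. Since all values are integers, every link's cost in $G$ covers its increase. Hence $z_k^*(G)\ge Z$.

*Blocking $b$ arcs of $G_0$ leaves a path of cost at most $Z-1$.* If some track $i$ is intact, enter it at $[i,0]$ and leave it at $[i,M]$. The cost is $Z-1$.

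Otherwise, at least $2k-b\ge\sigma$ tracks have exactly one blocked arc. If at most one group contained two or more such tracks, there would be at most $\lceil\sigma/2\rceil+\lfloor\sigma/2\rfloor-1<\sigma$ of them. So there are such tracks $i<i'<j<j'$, with $i,i'$ in one group and $j,j'$ in another. Let $p_i,p_{i'},p_j,p_{j'}$ be their blocked positions, and write $\leadsto$ for travel along a track.

If $p_i>p_{i'}$, the path
$$1\Rightarrow[i,0]\leadsto[i,p_{i'}]\Rightarrow[i',p_{i'}]\leadsto[i',M]\Rightarrow n$$
is available and costs $Z-1$. The case $p_j>p_{j'}$ is the same. If neither inequality holds, use
$$\begin{aligned}1&\Rightarrow[i,p_i]\leadsto[i,M]\Rightarrow[i',0]\leadsto[i',p_{i'}-1]\\&\Rightarrow[j,p_j]\leadsto[j,M]\Rightarrow[j',0]\leadsto[j',p_{j'}-1]\Rightarrow n.\end{aligned}$$
Its cost is $Z-1+(p_i-p_{i'})+(p_j-p_{j'})\le Z-1$.

*Conclusion.* A path uses fewer than $k$ links of type 5, and each is raised with probability $1/M^2$. Lemma 5 applies with $D_0=Z-1$ and $m=\lfloor M^2/k\rfloor$. Since $M\ge2k$ and $M\ge n/(12k^2)$,
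$$\frac{m-1}2\ge \frac{M^2}{4k}\ge\frac{n^2}{576k^5}.\qquad∎$$

### 4.3. Arbitrary Budgets and the Threshold

The exponent in Theorem 1 tends to 1 as $r$ grows. That limit cannot be lowered.

**PROPOSITION 2.** *For fixed $b\ge k\ge1$, every randomized policy has worst-case expected time-stability $\Omega(n)$.*

*Proof.* Let $G_0$ be a zero-cost path of $q$ arcs from source to destination, with a link of cost 1 alongside each arc. It has $q(b+2)+1$ nodes. Every response costs at most $b$, and so uses at most $b$ links. Obtain $G$ by raising the cost of one uniformly chosen link to $b+1$. Blocking the arc alongside that link forces cost $b+1$. Apply Lemma 5 with $D_0=b$ and $m=\lfloor q/b\rfloor$. ∎

Let $b^*(k)$ be the least $b\ge k$ for which some randomized policy has worst-case expected time-stability $o(n^2)$ on networks with integer costs in $[0,n]$, starting from $A_0=\emptyset$.

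**COROLLARY 1.** *For every $k\ge2$,*
$$\max\{k,\ 2k-2\sqrt k\}<b^*(k)\le2k.$$
*In particular, $b^*(k)/k\to2$ as $k\to\infty$.*

*Proof.* Combine Proposition 1, Theorem 2, and Theorem 1 with $r=2$. ∎

The same proof applies with costs in $[0,n^c]$ for any fixed $c\ge1$.

**REMARK 1.** The threshold also has a form that involves no learning. Fix $k$, take integer costs in $[0,n]$, and suppose that a path of cost at most $D_0$ survives any $b$ arc deletions. How many $1$–$n$ paths are needed so that their union keeps such a path after any $k$ deletions?

For $b=2k$, the paths observed by $\pi_2$ have this property, so $n^{3/2+o(1)}$ paths suffice. For $k\le b\le2k-2\sqrt k$, the network $G_0$ of Theorem 2 requires $\Omega(n^2)$ paths. Indeed, any collection of fewer than $M^2/k$ paths avoids the raised links of some realization.

## 5. Concluding Remarks

For fixed $k\ge2$ and equal budgets, no deterministic policy improves even the leading constant in the bound $|A|$ of Borrero et al. (2016) on all dense networks. The quadratic order persists up to budget $2k-2\sqrt k$. At budget $2k$, with polynomially bounded integer costs, a randomized policy improves it by a factor of $n^{1/2-o(1)}$.

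Several gaps remain. We locate $b^*(k)$ only to within about $2\sqrt k$, and the optimal exponent at $b=2k$ lies somewhere between 1 and $3/2$. Theorem 1 uses randomization and integer costs, and its lower-order factors grow rapidly with $k$. We do not know whether it holds for deterministic policies or for arbitrary real costs. Finally, the quadratic lower bounds concern matching the oracle exactly. They rest on a one-unit cost increase, and they do not rule out faster convergence to an approximately optimal action.

## Appendix A: Proof of Lemma 1

Call a choice of $(i,j,j',y)$ as in the lemma an *exchange*. Note that $j=j'$ is allowed. We use induction on $h$, and suppose for a contradiction that there is no exchange.

The last arcs of the paths are distinct. Indeed, if $R_i$ and $R_j$ both ended with $(y,v)$, then $(i,j,j,y)$ would be an exchange.

*A subfamily whose members block one another.* Let $R_{j'}$ be a cheapest path in the list, and put $x_i=\ell(R_i)-\ell(R_{j'})$. These numbers are integers in $[0,nW]$. Let $\rho=r/(r-1)$, so that $\ln\rho\ge1/r$. Partition the indices $i\ne j'$ according to which of the sets
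$$\{0\},\ [1,\rho),\ [\rho,\rho^2),\ \dots$$
contains $x_i$. There are at most $L$ nonempty classes, so some class $B$ has size $M\ge(m-1)/L\ge\Delta_h/L$.

For distinct $i,j\in B$ we have $(r-1)x_j\le rx_i$, which is (2) with $y=w$. Since there is no exchange,
$$E_i\cap R_j\ne\emptyset\qquad\text{for all distinct } i,j\in B. \tag{6}$$
If $h=0$, then $M\ge2$ and (6) is impossible. This proves the base case.

*Final subpaths that miss one arc of every $E_i$.* Let $h\ge1$. Then $M\ge33h^3\Delta_{h-1}$, and $d:=M/(2h)\ge4$. By (6), each $E_i$ with $i\in B$ contains an arc $g_i$ that lies on at least $(M-1)/h\ge d$ of the paths indexed by $B$. The last arcs are distinct, so $g_i$ does not enter $v$.

Call a node other than $v$ *heavy* if it lies on at least $d$ of the paths indexed by $B$. The node $w$ is heavy, and so is the head of every $g_i$. For $j\in B$, let $y_j$ be the last heavy node of $R_j$, and put $C_j=R_j[y_j,v]$. No arc of $C_j$ has a heavy head. Hence
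$$g_i\notin C_j\qquad\text{for all }i,j\in B. \tag{7}$$

*Many of these subpaths share an arc.* Let $B'\subseteq B$ consist of $\lfloor d/2\rfloor\ge d/4$ indices with the smallest values of $\ell(C_j)$. Fix $j\in B'$. Since $y_j$ is heavy, it lies on $R_i$ for at least $d/2$ indices $i\in B\setminus B'$. On each such $R_i$ it comes no later than $y_i$, so
$$\ell(R_i[y_j,v])\ge\ell(C_i)\ge\ell(C_j).$$
As $(i,j,j,y_j)$ is not an exchange, $E_i$ must meet $C_j$.

There are thus at least $d^2/8$ pairs $(i,j)\in B\times B'$ with $E_i\cap C_j\ne\emptyset$. The sets $E_i$, $i\in B$, have total size at most $hM$. So some arc lies on at least
$$\frac{d^2}{8hM}=\frac M{32h^3}>\Delta_{h-1}$$
of the paths $C_j$. Let $w'\ne v$ be the node that this arc leaves.

*Induction.* For these indices $j$, apply the induction hypothesis to the paths $C_j[w',v]$ and the sets $E_j\setminus\{g_j\}$. It gives $(i,j,j'',y)$ satisfying (2), with $E_i\setminus\{g_i\}$ disjoint from $R_j[y,v]\subseteq C_j$. By (7), $g_i$ does not lie on this subpath either. This is an exchange for the original list, a contradiction. ∎
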